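# The Cost of Degree in Testing Higher-order Clusterability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yang and Li introduced the problem of testing whether the cliques of an $n$-vertex graph form a few well-connected clusters. They state an $\Omega(\sqrt n)$ query lower bound and a triangle-based tester of cost $\tilde O(\sqrt n\,\Delta^3)$, where $\Delta$ is the maximum degree. We study how far the dependence on $\Delta$ can be reduced.

In every fixed dimension $d\ge2$, for $\Delta$ between a large constant and $n^{1/2-\delta}$, we prove that $\Omega(\sqrt n\,\Delta^{3/2})$ neighbor queries are necessary. Here the acceptance conductance is a small constant, and the distance parameter $\epsilon$ is small compared with the rejection conductance. For triangles and one cluster, we match this bound up to logarithmic factors. Our tester has a logarithmic conductance gap and disregards faces lying in no triangle.

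For larger cliques the cost is much higher. With $\Delta$ and $1/\epsilon$ both $n^{O(1/\sqrt d)}$, testing for one cluster can require $n^{1-O(1/\sqrt d)}$ queries. This holds for any conductance gap, even with pair queries and random clique samples.

## 1 Introduction

### 1.1 Motivation

Higher-order clustering groups vertices according to the triangles or cliques that contain them. Li, Yang and Li [10] proposed to test in sublinear time whether such a clustering exists. Their bounds are $\Omega(\sqrt n)$ and $\tilde O(\sqrt n\,\Delta^3)$, and they propose clique-based testers with stronger oracles as future work.

These bounds are close only for very small degree. At $\Delta=n^{1/4}$, the upper bound is already the cost of reading the whole graph. One might hope that the degree factor comes only from a wasteful simulation of the higher-order random walk.

We show that a polynomial factor is unavoidable. A walk on the edges needs about $\sqrt{\Delta n}$ steps to produce a collision, and finding the next triangle can cost $\Delta$ queries. A tester cannot avoid the product of these costs, although each scan reveals many other edges.

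### 1.2 Related Work

**Previous work on higher-order clustering.** Motif conductance was developed by Benson et al. [1] and Tsourakakis et al. [13]. The definition in [10] builds on the colorful expansion of Kaufman and Mass [9], which constrains cuts among the faces of every dimension.

**Previous work on testing cluster structure.** Goldreich and Ron proved an $\Omega(\sqrt n)$ bound for testing expansion [5] and proposed the collision tester [6]. Testers for expansion and clusterability followed [4, 8, 3]. Chiplunkar et al. [2] distinguish clusterable graphs from graphs with too many large sparse sets using $|E|^{1/2+O(\phi_{out}/\phi_{in}^2)}$ queries, up to logarithmic factors and for fixed parameters. They also prove an $n^{1/2+\Omega(\phi_{out})}$ lower bound. Peng and Shen [11] extend that construction to large induced expanders. To our knowledge, no earlier lower bound for higher-order clusterability grows with the degree. Ours is $\Omega(\Delta\sqrt{|E|})$, which exceeds $n$ when $\Delta\gg n^{1/3}$.

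**Methods used here.** Hiding a cut in the signs of a two-fold lift, so that a tester must find a cycle, comes from [2] and goes back in spirit to [5]. Weighted collision counts also appear in [2]. Switchings [14], the removal of sparse sets, and the birthday bound for planted tuples are standard. The new steps are folding a clique complex onto fewer vertices, bounding what partial scans reveal, and balancing the number of walks against the cost of a step.

### 1.3 Contributions

Let $\psi$ and $\psi^*$ denote the acceptance and rejection conductances.

1. **A lower bound of $\Omega(\sqrt n\,\Delta^{3/2})$** (Theorem 1). It holds for fixed $d\ge2$, any fixed number of clusters, and $\Delta_0\le\Delta\le n^{1/2-\delta}$. It requires a small constant $\psi$ and $\epsilon\le\min\{\epsilon_0,\psi^*/K\}$, where $\Delta_0,\epsilon_0,K$ are constants.
2. **A lower bound for large cliques** (Theorem 2). For one cluster, constant $\psi$ and any $\psi^*>0$, a query bound of the form $\sqrt n\,(\Delta/\epsilon)^{c}$ requires $c=\Omega(d)$. Pair queries and random cliques do not help. The hard instances have $\epsilon=\Theta(\Delta^{-3/2})$.
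3. **A tester for triangles and one cluster** (Theorem 3). It makes $\tilde O(\psi^{-2}\sqrt{n/\epsilon}\,\Delta^{3/2})$ queries with $\psi^*=\Theta(\psi^2/\log n)$, disregarding faces in no triangle. It shows that the exponent $3/2$ in Theorem 1 is optimal.

### 1.4 Organization of the paper

Section 2 states the problem and describes a construction shared by both lower bounds. Section 3 proves these bounds, Section 4 gives the tester, and Section 5 lists open questions. The lemmas are proved in Appendix A.

## 2 Preliminary and Problem Statement

### 2.1 Testing higher-order clusterability

Fix $d\ge2$. Let $G$ have $n$ vertices and maximum degree at most $\Delta\le n$. A *neighbor query* $(v,i)$ returns the $i$th neighbor of $v$, or NULL if there is none.

An *$r$-face* is a clique on $r+1$ vertices, and $X_r(G)$ is the set of $r$-faces. We call $d$-faces *cells* and $(d-1)$-faces *ridges*. The degree of a face is the number of cells containing it. The graph is *pure* if every face of dimension at most $d$ has positive degree.

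For $S\subseteq X_r(G)$, let $\mathrm{Vol}(S)$ be the sum of the degrees, and let $\|S\|=\mathrm{Vol}(S)/\mathrm{Vol}(X_r(G))$. All norms are zero if there are no cells. For disjoint $S,S'\subseteq X_r(G)$, let $\mathbb F(S,S')$ be the set of $(r+1)$-faces containing a member of each.

**Definition 1 (Clusterability [10]).** $G$ is *$(k,\psi_{in},\psi_{out})$-clusterable* if its vertices split into at most $k$ parts such that, for each part $P$, each $0\le r<d$ and $C=X_r(G[P])$:

- (a) $\|\mathbb F(S,C\setminus S)\|\ge\psi_{in}\min\{\|S\|,\|C\setminus S\|\}$ for all $S\subseteq C$;
- (b) $\|\mathbb F(C,X_r(G)\setminus C)\|\le\psi_{out}\min\{\|C\|,\|X_r(G)\setminus C\|\}$.

We write $\psi_{out}=\infty$ when (b) is dropped. A *$\psi$-expander* is a graph satisfying (a) with one part and $\psi_{in}=\psi$. For $r=d-1$, condition (a) reads

$$(d+1)\,|\mathbb F(S,C\setminus S)|\ \ge\ \psi_{in}\min\{\mathrm{Vol}(S),\mathrm{Vol}(C\setminus S)\}.\tag{1}$$

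The ratios in [10] are undefined on faces of degree zero, called outliers there. Definition 1 disregards such faces, and Theorem 3 uses this convention. Both lower bounds also hold if outliers are forbidden, because their positive instances are pure.

**Definition 2 (Tester).** A *$(k,\psi,\psi^*,\epsilon)$-tester* does each of the following with probability at least $2/3$:

- it **accepts** every $\psi$-expander;
- it **rejects** every graph that is $\epsilon$-far from $(k,\psi^*,\infty)$-clusterable.

Here *$\epsilon$-far* means that more than $\epsilon\Delta n$ edges must be inserted or deleted to obtain such a graph of maximum degree at most $\Delta$.

An algorithm for the problem in [10, Definition 7] is a $(k,\psi_{in},\psi_{in},\epsilon)$-tester, whatever the value of $\psi_{out}$. Our lower bounds therefore apply to that problem.

### 2.2 Tube graphs and foldings

Let $\Sigma$ be a simple triangle-free graph with oriented edges. We call its vertices *nodes* and its edges *links*.

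**Definition 3 (Tube graph).** The graph $Y(\Sigma)$ has $d$ pairwise adjacent *corners* $x_1,\dots,x_d$ for each node $x$. For each link $x\to y$, it also has the edges $x_iy_j$ with $j\le i$.

The cells of $Y(\Sigma)$ are the sets $\{x_i,\dots,x_d,y_1,\dots,y_i\}$. The $d$ cells of a link form its *tube*. Consecutive cells share a ridge, so the tube connects the ridge of $x$ to the ridge of $y$.

**Definition 4 (Folding).** $G$ is a *folding* of $Y(\Sigma)$ if there is a homomorphism $Y(\Sigma)\to G$ under which every clique of $G$ is the image of a clique, and distinct ridges have distinct images.

A folding preserves cells, ridges and their incidences. It may have far fewer vertices.

**Lemma 1.** If (1) holds for $C=X_{d-1}(G)$ with $\psi_{in}=\psi\le1$, then $G$ is a $2^{-d-2}\psi$-expander. (See Appendix A.1.)

**Lemma 2.** Suppose $\Sigma$ has at least two nodes and maximum degree at most $D$, and every set $A$ of at most half the nodes has at least $\kappa|A|$ leaving links, where $\kappa>0$. Then every folding of $Y(\Sigma)$ is a pure $\psi$-expander, where $\psi\in(0,1]$ depends only on $d,D,\kappa$. (See Appendix A.2.)

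## 3 Analysis of Lower Bounds

### 3.1 Lower bound in every dimension

**Theorem 1.** Fix $d\ge2$, $k\ge1$ and $0<\delta<1/2$. There are positive constants $\psi,\epsilon_0,K,\Delta_0$ with the following property. Let $n$ be large and even, and let

$$\Delta_0\le\Delta\le n^{1/2-\delta},\qquad 0<\epsilon\le\epsilon_0,\qquad \psi^*\ge K\epsilon .$$

Then every $(k,\psi,\psi^*,\epsilon)$-tester makes $\Omega(\sqrt n\,\Delta^{3/2})$ neighbor queries.

The theorem covers every constant gap $\psi/\psi^*$, and $\psi^*$ and $\epsilon$ may also depend on $n$. It does not cover $\psi^*\ll\epsilon$, the regime of the soundness lemma in the appendix of [10]. Constants in this subsection depend only on $d,k,\delta$.

**The base graph.** Put $D=2000$ and $N=n/2$. Let $h$ be the largest multiple of $2d$ with $hd(D+1)\le\Delta$, and let $M=Nh/(2d)=\Theta(\Delta n)$. Let $\Gamma$ consist of $D$ perfect matchings, oriented from one set of $M$ nodes to another.

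A *placement* is a map $f$ from the corners of $Y(\Gamma)$ to $[N]$ that takes each value exactly $h$ times. The image graph $B$ has maximum degree at most $\Delta$.

A *short circuit* is a sequence of at most three distinct edges $a_1b_1,\dots,a_jb_j$ of $Y(\Gamma)$ such that $f(b_i)=f(a_{i+1})$ cyclically, and $b_i\ne a_{i+1}$ for some $i$. We call such an inequality a *jump* at these two corners.

The pair $(f,\Gamma)$ is *clean* if $\Gamma$ is simple and there is no short circuit. In that case each edge of $B$ has a unique preimage and each triangle lifts. Hence, within a clique of $B$, all edges at one vertex use the same corner. So the clique lifts, and $B$ is a folding. We choose a clean pair uniformly at random.

**Lemma 3.** Fix $0<\gamma\le1/4$. For large $n$, clean pairs exist and the following hold. (See Appendix A.3.)

- (i) Given $\Gamma$ and the values of $f$ on at most a $\gamma$ fraction of the corners, any other corner takes a specified value with probability at most $1/((1-2\gamma)N)$.
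- (ii) Given $f$ and at most $\gamma M$ links of each matching, an unrevealed partner of a node equals a specified node with probability at most $1/((1-2\gamma)M)$.

**The two distributions.** Give each link a sign $s_{xy}\in\mathbb Z_2$. The lift $\hat\Gamma$ has nodes $(x,i)$, for $i\in\mathbb Z_2$, and links $(x,i)\to(y,i+s_{xy})$. Place corner $j$ of $(x,i)$ at $(f(x_j),i)$, and let $G$ be the image graph on $[N]\times\mathbb Z_2$. A short circuit here would project to one of $(f,\Gamma)$. Thus $G$ is a folding of $Y(\hat\Gamma)$ and a two-fold lift of $B$.

- **YES:** the signs are independent and uniform.
- **NO:** $s_{xy}=\xi_x+\xi_y$, where the $\xi_x$ are independent uniform bits.

**Lemma 4.** With probability $1-o(1)$, the following hold. (See Appendix A.4.)

- (i) In $G$, every set $U$ of at most $\Delta$ vertices spans $O(|U|)$ edges, and any two vertices have $O(1)$ common neighbors.
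- (ii) In the NO case, for all $U\subseteq[N]$ with $|U|\ge N/k$ and all $\iota\in\mathbb Z_2$, there are $\Omega(M)$ links $xy$ in the first matching with all corners placed in $U$ and $\xi_x=\xi_y=\iota$.
- (iii) In the YES case, $\hat\Gamma$ satisfies the hypothesis of Lemma 2 with $\kappa=1/10$.

**Lemma 5.** For suitable $\epsilon_0$ and $K$, a NO graph satisfying (i) and (ii) is $\epsilon$-far from $(k,K\epsilon,\infty)$-clusterable for every $0<\epsilon\le\epsilon_0$. (See Appendix A.5.)

**What queries reveal.** A *slot* at $v\in[N]$ is a corner placed at $v$ together with the name of an edge at that corner. The name is either another index in the same node, or a matching and an index in the partner node. The set of slots depends only on $f$. Each vertex has at least $h$ slots, and each link uses $d(d+1)$ slots.

Order the slots at each vertex independently and uniformly. For a constant $\eta>0$, call a link *early* if one of its slots is among the first $\eta h$ at its vertex. For $U\subseteq[N]$, let $\Gamma_U$ consist of the early links and the links with a corner placed in $U$. Put

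$$g=\lfloor\sqrt M/(200D)\rfloor,\qquad z=20Dg\le\sqrt M/10,\qquad L=\lceil\log_2n\rceil .$$

Call a component *large* if it has at least $L$ links.

**Lemma 6.** For a small enough $\eta$, with probability $1-o(1)$, the following holds simultaneously for all $U$ with $|U|\le g$. The large components of $\Gamma_U$ contain fewer than $z$ links in total. (See Appendix A.6.)

*Proof of Theorem 1.* By Lemmas 2, 4 and 5, a tester distinguishes the two distributions with advantage $1/3-o(1)$. By Yao's principle we may take it to be deterministic. Suppose it makes at most $Q=\eta hg=\Theta(\sqrt n\,\Delta^{3/2})$ queries.

Give the tester $f$ for free. Use one uniformly random order of the slots at $v$ for the lists of both $(v,0)$ and $(v,1)$. A query within a list reveals a slot. If the slot belongs to a link, we reveal that link and its sign. This determines the answer.

By symmetry, we may assign the $j$th slot of the random order to the $j$th distinct position queried at $v$. At most $g$ vertices receive more than $\eta h$ queries. If $U$ is the set of these vertices, all revealed links lie in $\Gamma_U$.

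Consider the YES case. A new link is revealed from a known node $x$, and it closes a cycle only if its other end lies in the revealed component of $x$. Since $Q=o(M)$, Lemma 3(ii) bounds the conditional probability by $2/M$ times the number of nodes in that component. There are three contributions.

- Steps from components that are not large contribute at most $2QL/M=O(L\sqrt{\Delta/n})=o(1)$.
- While the large revealed components have fewer than $z$ links in total, at most $z$ steps start from them, since each adds a link. These steps contribute at most $2z^2/M\le0.02$.
- That total reaches $z$ with probability $o(1)$, by Lemma 6.

So the revealed links form a forest with probability at least $0.98-o(1)$.

On a forest, the signs are independent and uniform in both distributions. Every transcript whose links form a forest therefore has the same probability in both. The advantage is at most $0.02+o(1)$, a contradiction. ∎

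### 3.2 Lower bound for large cliques

Theorem 1 folds a complex so that each edge lies in a bounded number of cells. In high dimension, many cells can share edges without sharing ridges, which gives a stronger bound.

**Theorem 2.** Fix integers $b,t\ge2$ and $d\ge4bt+2$. There is a constant $\psi>0$ such that, for every large integer $q$, there are

$$n=\Theta(q^{t+1}),\qquad\Delta=\Theta(q^2),\qquad\epsilon=\Theta(q^{-3})$$

for which every $(1,\psi,\psi^*,\epsilon)$-tester with $\psi^*>0$ makes $\Omega(q^{t(1-1/b)})$ queries. This remains true if the tester may also query pairs of vertices and sample uniformly random faces of any dimension.

For large $d$, two choices of parameters give the bounds announced earlier.

- Taking $b=t=\lfloor\sqrt{d-2}/2\rfloor$ gives $n^{1-O(1/\sqrt d)}$ queries with $\Delta/\epsilon=n^{O(1/\sqrt d)}$.
- Taking $b=4$ and $t=\lfloor(d-2)/16\rfloor$ gives $\Omega\big(\sqrt n\,(\Delta/\epsilon)^{(t-2)/20}\big)$ queries.

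Constants in this subsection depend only on $b,t,d$.

**The graph $\Sigma$.** A *word* has $2bt+1$ digits in $\mathbb Z_q$. It consists of addresses $a^1,\dots,a^b\in\mathbb Z_q^t$ and a sum $\sigma\in\mathbb Z_q^{bt+1}$. The hidden data are tables $y_1,\dots,y_b:\mathbb Z_q^t\to\mathbb Z_q^{bt+1}$. Fix a constant number of permutations of $\mathbb Z_q$ that define an expander graph.

The nodes are the pairs $(j,\omega)$, where $\omega$ is a word and $j\in\{0,\dots,bt,*\}$. There are three kinds of links.

- *Thread links* join $(j,\omega)$ to $(j+1,\omega')$ for $0\le j<bt$. If $j=(i-1)t$, then $\omega'$ is obtained by adding $y_i(a^i)$ to $\sigma$. Otherwise $\omega'=\omega$.
- *Exit links* join $(0,\omega)$ and $(bt,\omega)$ to $(*,\omega)$ whenever $\sigma\ne0$.
- *Hub links* join $(*,\omega)$ to $(*,\omega')$, where $\omega'$ results from applying one of the fixed permutations to one digit.

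Subdivide every exit and hub link into four links, giving the new nodes the word of the tail. The resulting graph $\Sigma$ is simple, triangle-free and of bounded degree. The thread links form disjoint paths, called *threads*. A thread has no exit exactly when it starts with $\sigma=0$ and $\sum_i y_i(a^i)=0$.

**The folding.** Group the nodes into *blocks*. For $j\neq*$, the block of $(j,\omega)$ is given by $j$ and the address digits in positions $j+1,\dots,j+t$, read cyclically among the $bt$ address digits. The block of $(*,\omega)$ is given by $a^1$. The words in a block form a *box*, meaning a product of subsets of $\mathbb Z_q$.

A *bundle* is a set of links that maps a sub-box of one block into a block by a digitwise injection. The links split into bundles as follows.

- The thread links between two given blocks form one bundle, because $a^i$ is constant on a block with $j=(i-1)t$.
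- The exit links from a block form $bt+1$ bundles, according to the position of the first nonzero digit of $\sigma$.
- The hub links from a block form one bundle for each digit and permutation.

Each exit or hub bundle gets three new blocks for its subdivision nodes. The blocks and bundles now form a simple triangle-free graph, with $\Theta(q^t)$ blocks and degree $O(q)$.

Assign a digit position to each corner index $i\in[d]$, using every position at least twice. The *value* of a corner is the corresponding digit of its node's word. Identify corners with the same block, index and value, and call the result $G_y$. It has $n=\Theta(q^{t+1})$ vertices and degree at most $\Delta=\Theta(q^2)$.

**Lemma 7.** $G_y$ is a folding of $Y(\Sigma)$. Every query or sample allowed in Theorem 2 can be simulated by reading at most one table entry. (See Appendix A.7.)

*Proof of Theorem 2.* In the YES case, choose the tables uniformly. With probability at least $1-q^{bt}/q^{bt+1}$, every thread has an exit. Every node then has a path of bounded length to a hub node $(*,\omega)$.

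Before subdivision, the hub is a fixed Cartesian power of an expander, hence an expander. A cut of $\Sigma$ with $c$ links therefore has $O(c)$ hub nodes on one side. It also separates only $O(c)$ nodes from the ends of their chosen paths. So that side has $O(c)$ nodes, and $G_y$ is a pure $\psi$-expander by Lemma 2.

In the NO case, put $N=q^t$ and choose independent random bijections $\rho_1,\dots,\rho_b:[N]\to\mathbb Z_q^t$. Choose the tables uniformly subject to

$$\sum_{i=1}^b y_i(\rho_i(u))=0\qquad\text{for all }u\in[N].\tag{2}$$

This plants $N$ threads without exits. Two of them share a block in a given layer with probability at most $1/N$. By Markov's inequality and Turán's theorem, with probability at least $0.99$ some $\beta N$ of them use pairwise disjoint blocks, where $\beta>0$ is a constant.

Set $\epsilon=\beta N/(4\Delta n)$. After at most $\epsilon\Delta n$ edge changes, two of these threads have no vertex incident to a changed edge. Let $S$ be the set of ridges of one of them. Every cell containing a member of $S$ is an original cell of that thread. So the left side of (1) is zero, while both volumes are positive. Thus $G_y$ is $\epsilon$-far from being a $\psi^*$-expander for every $\psi^*>0$.

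Finally, consider a deterministic algorithm that reads $Q\le N^{1-1/b}/10$ entries. For fixed $\rho$, a transcript containing no complete tuple from (2) has the same probability in both cases. In the YES case, $\rho$ can be drawn independently of the transcript. A complete tuple then appears with probability at most $N(Q/N)^b\le0.01$. So the advantage is at most $0.01$, and Lemma 7 and Yao's principle finish the proof. ∎

## 4 Algorithm of Testing Triangle-based Clusterability

### 4.1 Design of the tester

Let $d=2$ and $m=\Delta n$. Let $w_e$ be the number of triangles containing the edge $e$, and put $W=\sum_ew_e$ and $\pi(e)=w_e/W$. For a set $S$ of edges, let $\partial S$ be the number of triangles with edges both inside and outside $S$.

A *probe* makes a uniformly random neighbor query, and so returns each edge with probability $2/m$. It then computes $w_e$ with $2\Delta$ queries. NULL has weight zero.

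We use the lazy walk on edges of positive weight, as in [9, 10]. With probability $1/2$ it stays. Otherwise it picks a uniform triangle on the current edge and moves to a uniform other edge of that triangle. The walk is reversible with respect to $\pi$, and its stationary flow out of $S$ is $\partial S/(2W)$.

**Lemma 8.** A step from $e$ can be simulated exactly with $O(\Delta/\sqrt{w_e})$ expected queries. (See Appendix A.8.)

Let $C$ be a large absolute constant and $\ell=\lceil C\psi^{-2}\log n\rceil$. Let $p_e$ be the distribution after $\ell$ steps from $e$. For independent samples $X_1,\dots,X_r$ from $p_e$, put

$$Z=\binom r2^{-1}\sum_{i<j}\frac{\mathbf 1[X_i=X_j]}{w_{X_i}} .$$

Given an estimate $\hat W$ of $W$, the procedure $\mathrm{Test}(e,r)$ draws $\lceil C\log n\rceil$ independent copies of $Z$. It *fails* if more than three quarters of them exceed $1.6/\hat W$. Weights are computed only at endpoints where a collision occurs, one at a time, and only until the threshold is exceeded.

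**Algorithm 1 (Triangle-based tester).**

1. If $\epsilon<\Delta/n$, read the whole graph and decide exactly.
2. Let $\hat W$ be $m/2$ times the mean weight of $\lceil C\Delta/\epsilon\rceil$ probes. If $\hat W<0.9\epsilon m$, **accept**.
3. Draw $C$ edges from $\pi$, by probing and keeping an edge $e$ with probability $w_e/\Delta$. Run $\mathrm{Test}(e,\lceil C\sqrt m\rceil)$ on each.
4. For each power of two $r\ge2$ with $\epsilon n\le r^2\le Cm\log n$, make $\lceil Cm\log n/r^2\rceil$ probes. Run $\mathrm{Test}(e,r)$ on each probed edge with $w_e\ge\epsilon m/r^2$.
5. **Reject** if some test fails. Otherwise **accept**.

Step 4 handles sparse cuts that contain few edges. Such cuts need many starting points. They matter only when their edges are heavy, however, and steps from heavy edges are cheap.

### 4.2 Correctness and Query Analysis

**Lemma 9.** Let $0<\phi\le1/3$, and suppose $G$ is $\epsilon$-far from being a $(3\phi/16)$-expander. Then $W>\epsilon m$, and some set $S$ of edges of positive weight satisfies $\epsilon m/3\le\mathrm{Vol}(S)\le W/2$ and $\partial S\le2\phi\,\mathrm{Vol}(S)$. (See Appendix A.9.)

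**Lemma 10.** Let $C_0=4\cdot10^4$. Let $T$ be a set of edges of weight at least $\tau>0$, with $\mathrm{Vol}(T)\le V$ and $p_e(T)\ge1/4$. If $r\ge C_0\sqrt{V/\tau}$, then $Z\ge0.9\,p_e(T)^2/V$ with probability at least $0.9$. (See Appendix A.10.)

**Theorem 3.** Let $d=2$ and $0<\psi,\epsilon\le1$, with outliers disregarded as in Definition 1. For an absolute constant $c>0$, there is a $(1,\psi,c\psi^2/\log n,\epsilon)$-tester that makes $O(\psi^{-2}\sqrt{n/\epsilon}\,\Delta^{3/2}\log^4n)$ neighbor queries.

*Proof.* Step 1 is within the budget, so assume $\epsilon\ge\Delta/n$. Then $\Delta^2/\epsilon\le\Delta\sqrt{m/\epsilon}$.

The estimate $\hat W$ has mean $W$ and variance at most $\epsilon mW/C$. So $|\hat W-W|\le0.01\max\{W,\epsilon m\}$ with probability at least $0.99$, and we condition on this. If the algorithm continues past Step 2, then $W\ge0.89\epsilon m$ and $|\hat W-W|\le0.02W$.

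**Completeness.** In a $\psi$-expander, the walk has conductance at least $\psi/6$ by (1). Its spectral gap is therefore at least $\psi^2/72$, by Cheeger's inequality [12]. Since $\pi\ge n^{-3}$ on its support, $p_e\le1.01\pi$ for all $e$.

Hence $\mathbb EZ\le1.01/W$, and Markov's inequality gives $\Pr[Z>1.6/\hat W]<0.65$ for every $r$. By Chernoff's bound, with probability at least $0.99$ none of the polynomially many tests fails.

**Soundness.** Apply Lemma 9 with $\phi=1/(400\ell)$, and put $V=\mathrm{Vol}(S)$. Step 2 does not accept, because $W>\epsilon m$.

Start a walk at an edge $e$ drawn from $\pi$ conditioned on $S$. At every time, it is at $x$ with probability at most $w_x/V$. Its endpoint $X$ therefore lies outside $S$ with probability at most $\ell\,\partial S/(2V)\le1/400$.

*Case $V>W/32$.* Put $\tau=V/(200m)$ and $T=\{x\in S:w_x\ge\tau\}$. There are at most $m/2$ edges, so $\Pr[w_X<\tau]\le1/400$. By Markov's inequality, the edges with $p_e(T)\ge0.99$ have volume at least $V/2\ge W/64$. Step 3 draws one with probability at least $0.99$. For that edge, Lemma 10 gives $Z\ge1.76/W$ with probability at least $0.9$.

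*Case $V\le W/32$.* By reversibility,

$$\Pr[X\in S,\ w_X\ge w_e]\ \ge\ \tfrac12\Pr[X\in S]\ \ge\ 0.49 .$$

Call $e\in S$ *good* if $p_e(\{x\in S:w_x\ge w_e\})\ge1/4$. The good edges have volume at least $V/4$. So for some power of two $\tau\le\Delta$, there are $\Omega(V/(\tau\log n))$ good edges with weight in $[\tau,2\tau)$.

Let $r$ be the least power of two with $r\ge C_0\sqrt{V/\tau}$. Then $r^2\ge\epsilon m/\tau\ge\epsilon n$. These good edges number $\Omega(r^2/\log n)$, which also shows that $r^2=O(m\log n)$. For large $C$, Step 4 therefore runs $\mathrm{Test}(e,r)$ on one of them with probability at least $0.99$. Lemma 10, with $T=\{x\in S:w_x\ge\tau\}$, gives $Z\ge0.9/(16V)\ge1.8/W$ with probability at least $0.9$.

In both cases $1.6/\hat W<1.64/W$, so the test fails with probability at least $0.99$.

**Queries.** The probes cost $O(\epsilon^{-1}\Delta^2\log n)$ in expectation. The tests in Step 3 cost $O(\Delta\sqrt m\,\ell\log n)$.

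Fix $r$ in Step 4 and put $\tau=\epsilon m/r^2$. A given probe starts a test at $e$ with probability at most $2w_e/(m\tau)$. This bound is proportional to $\pi$, so the corresponding sub-probability distribution $\nu$ obeys it after any number of steps. By Lemma 8 and Cauchy–Schwarz, the expected cost of one step is of order

$$\sum_x\nu(x)\frac{\Delta}{\sqrt{w_x}}\ \le\ \Delta\Big(\sum_x\frac{\nu(x)}{w_x}\Big)^{1/2}\ \le\ \frac{\Delta}{\sqrt\tau}\ =\ \frac{\Delta r}{\sqrt{\epsilon m}} .$$

There are $O(m\log n/r^2)$ probes, each with $O(r\ell\log n)$ potential steps. Summing over the $O(\log n)$ values of $r$ gives $O(\Delta\sqrt{m/\epsilon}\,\ell\log^3n)$.

Each collision adds at least $1/(r^2\Delta)$ to $Z$. Since $r^2\ge\epsilon m/\Delta$, one copy of $Z$ needs $O(r^2\Delta/(\epsilon m))$ weight computations. These cost $O(\epsilon^{-1}\Delta^2\log^3n)$ in total.

Stopping the algorithm at 100 times its expected query bound adds at most $0.01$ to the error. ∎

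**Corollary 1.** Let $d=2$ and $k=1$. Take $n,\Delta,\psi,K$ as in Theorem 1, and put $\psi^*=c\psi^2/\log n$ and $\epsilon=\psi^*/K$. Then the query complexity of $(1,\psi,\psi^*,\epsilon)$-testing is $\tilde\Theta(\sqrt n\,\Delta^{3/2})$.

## 5 Summary and Future Work

In the setting of Corollary 1, the optimal exponent of the degree in triangle-based testing is $3/2$. For large cliques, a bound of the form $\sqrt n\,(\Delta/\epsilon)^c$ requires $c$ to grow linearly with the dimension, even with stronger oracles.

We leave three questions open.

- Does Theorem 3 extend to $k\ge2$?
- What is the complexity for $\Delta\ge\sqrt n$, where inserted edges can create many triangles?
- Does Theorem 2 hold with constant $\epsilon$?

## A Proofs

### A.1 Proof of Lemma 1

Assume $G$ has a cell. Let $S\subseteq X_r(G)$ with $r\le d-2$ and $\|S\|\le1/2$. Note that $\|S\|$ is the probability that a random $r$-face of a random cell lies in $S$.

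Let $\mu$ be the fraction of cells with $r$-faces both inside and outside $S$. Each such cell contains a member of $\mathbb F(S,\bar S)$, so $\|\mathbb F(S,\bar S)\|\ge2^{-d-1}\mu$.

Let $S'$ be the set of ridges all of whose $r$-faces lie in $S$. Then $\big|\|S'\|-\|S\|\big|\le\mu$ and $\|\mathbb F(S',\bar S')\|\le\mu$. If $\mu<\|S\|/2$, both $S'$ and its complement have norm at least $\|S\|/2$, so $\mu\ge\psi\|S\|/2$. Otherwise the same bound holds trivially. ∎

### A.2 Proof of Lemma 2

No node is isolated, so every clique of $Y(\Sigma)$ lies in a cell, and the folding is pure.

Let $S$ be a set of ridges and $c=|\mathbb F(S,\bar S)|$. Let $A$ be the set of nodes whose ridge lies in $S$. After complementing $S$ if needed, $A$ contains at most half the nodes. The tube of each link leaving $A$ contains a cut cell, so $|A|\le c/\kappa$.

A tube with a ridge in $S$ either contains a cut cell or has both ends in $A$. Hence $\mathrm{Vol}(S)\le d(d+1)(c+Dc/\kappa)$. This gives (1), and Lemma 1 applies. ∎

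### A.3 Proof of Lemma 3

We use one observation twice. Suppose two vertex sets are at distance at least 3 in $B$, and we delete some edges and add new edges between these sets. Then a closed walk of length at most 3 uses either zero or two new edges. One is excluded by the distance, and three by parity.

**Swapping corners.** Call two corners $a,a'$ *remote* if the images of their closed neighborhoods in $Y(\Gamma)$ are at distance at least 3 in $B$. For each $a$, all but $O(\Delta^2h)=o(Nh)$ corners are remote from it. Swapping $f(a)$ and $f(a')$ creates no loop and removes any loop involving $a$. So every simple $\Gamma$ has a placement without loops.

For such a placement, the new edges form two vertex-disjoint stars, possibly with parallel edges. A closed walk of length at most 3 that uses two new edges takes them from one star, and passes directly between them at its center. It has no jump at $a$ or $a'$, and the same edge sequence was a closed walk before the swap.

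Thus the swap creates no short circuit and destroys those with a jump at $a$. Repeated swaps produce a clean pair, and swaps preserve cleanliness.

For (i), a clean pair with $f(a)=v$ admits at least $(1-2\gamma)Nh$ swaps of $a$ with remote unrevealed corners. Each resulting pair arises in at most $h$ ways, because $a'$ is now placed at $v$. Double counting gives (i).

**Switching links.** Take links $xy$ and $x'y'$ of one matching whose tubes have images at distance at least 3. Replace them by $xy'$ and $x'y$. The graph $\Gamma$ stays simple.

Any two corners of a tube are within distance 2, so $f$ is injective on the $4d$ corners involved. Two new edges that share a vertex therefore share a corner, and their other ends are distinct corners of one node. The edge inside that node is the only edge joining their images. So no short circuit appears.

For a given $xy$, at least $(1-2\gamma)M$ unrevealed links $x'y'$ are eligible. The resulting pair determines the original one. This gives (ii). ∎

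### A.4 Proof of Lemma 4

**(i)** It suffices to prove the claims for $B$, since a two-fold lift inherits them. Condition on $\Gamma$. The graph $Y(\Gamma)$ has bounded degree and at most $\Delta N$ edges.

Let $|U|=u\le\Delta$ and $j=\lceil2/\delta\rceil u$. If $U$ spans more than a suitable constant times $u$ edges, then $j$ disjoint edges of $Y(\Gamma)$ are placed in $U$. By Lemma 3(i), this has probability at most

$$\binom{\Delta N}{j}(2u/N)^{2j}\le(11\Delta^2/N)^j\le N^{-\delta j}\le N^{-2u}.$$

A union bound over $U$ gives the first claim.

A common neighbor of distinct $v,v'$ comes from edges $ab,a'b'$ with $f(a)=v$, $f(a')=v'$ and $f(b)=f(b')$. There are $O(\Delta N)$ such patterns with $b=b'$, each imposing two conditions. There are $O(\Delta^2N^2)$ with $b\ne b'$, each imposing three.

For $j=\lceil3/\delta\rceil$, the probability that $j$ corner-disjoint patterns occur is $O(\Delta^2/N)^j\le N^{-3}$. Patterns for different common neighbors share no edge, so each meets only $O(1)$ others. A union bound over $v,v'$ gives the second claim.

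**(ii)** Reveal the corners of $\lfloor M/(8k)\rfloor$ links of the first matching one at a time. By Lemma 3(i) with $\gamma=1/(8k)$, each corner falls outside $U$ with conditional probability at most

$$\frac{1-1/k}{1-1/(4k)}\le1-\frac1{2k}.$$

Each link therefore qualifies with conditional probability at least $(2k)^{-2d}/4$. By Chernoff's bound, $\Omega(M)$ links qualify except with probability $e^{-\Omega(M)}$. For large $\Delta_0$, this beats the $2^{N+1}$ choices of $U$ and $\iota$.

**(iii)** Let $A$ be a set of $a\le2M$ nodes of $\hat\Gamma$. If its left and right parts differ in size by at least $a/10$, regularity gives the claim. Otherwise both parts have size between $0.45a$ and $0.55a$.

Choose $\lceil a/200\rceil$ left nodes of $A$ that lie over distinct nodes of $\Gamma$. Reveal their $j=D\lceil a/200\rceil\ge10a$ links and signs. By Lemma 3(ii) with $\gamma=1/50$, each lifted link ends in $A$ with conditional probability at most $u=0.3a/M\le0.6$.

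The probability that fewer than $j/100$ of them leave $A$ is at most

$$\sum_{i<j/100}\binom ji u^{0.99j}\le1.06^j\,u^{0.99j}\le u^{j/2}\le u^{5a}.$$

There are at most $(4eM/a)^a\le u^{-4a}$ choices of $A$. Finally, $\sum_{a=1}^{2M}(0.3a/M)^a=o(1)$. ∎

### A.5 Proof of Lemma 5

Color the node $(x,i)$ with $i+\xi_x$. Links preserve colors. So every cell of $G$ has a color, which all its ridges share.

Let $H$ have maximum degree at most $\Delta$ and differ from $G$ in at most $\epsilon\Delta n$ edges. In any partition into at most $k$ parts, the largest part $P$ contains a set $U\times\{i\}$ with $|U|\ge N/k$. By Lemma 4(ii), $G[P]$ contains $\Omega(\Delta n)$ edge-disjoint cells of each color. For small $\epsilon_0$, at least half of those of each color survive in $H$.

Let $C=X_{d-1}(H[P])$, and let $S$ consist of those members of $C$ that are ridges of $G$ of color 0. Both $S$ and $C\setminus S$ have volume $\Omega(\Delta n)$ in $H$.

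A cell in $\mathbb F(S,C\setminus S)$ is not a cell of $G$. It therefore has the form $\tau\cup\{v\}$, where $\tau\in S$ and some edge $vu$ with $u\in\tau$ was inserted. Choose another vertex $u'\in\tau$. Each edge of $G$ lies in $O(1)$ ridges of $G$, so it suffices to count the triples $(v,u,u')$.

Let $A_v$ be the set of new neighbors of $v$, so that $|A_v|\le\Delta$. Either $uu'$ is an edge of $G$ inside $A_v$, or $u'$ is a common neighbor of $u$ and $v$ in $G$. By Lemma 4(i), each $v$ has $O(|A_v|)$ triples.

Thus $|\mathbb F(S,C\setminus S)|=O(\epsilon\Delta n)$. For a large constant $K$, inequality (1) fails with $\psi_{in}=K\epsilon$. ∎

### A.6 Proof of Lemma 6

Condition on $\Gamma$. If the claim fails, some $\Gamma_U$ with $|U|=g$ contains a subgraph $F$ with exactly $z$ links and at most $z/L+1$ components. To obtain $F$, take large components in turn and trim the last one.

A connected graph with $j$ links is covered by a closed walk of length $2j$. Choosing the component sizes, the starting nodes and these walks, the number of candidates for $F$ in $\Gamma$ is at most

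$$2^z(2M)^{z/L+1}D^{2z}\le(32D^2)^z .$$

Here we used $2M\le n^2$ and $z\ge L$.

Any $j$ specified slots are all among the first $\eta h$ at their vertices with probability at most $\eta^j$. So at least half the links of a given $F$ are early with probability at most $2^z(d(d+1)\eta)^{z/2}$. For small $\eta$, the sum over all $F$ is at most $2^{-z}$.

Otherwise, at least $z/2$ links of $F$ have a corner placed in $U$. Each corner belongs to $D$ links. So at least $z/(2D)=10g$ of the at most $2dz$ corners of $F$ are placed in $U$.

Since $g\le n^{3/4}$, Lemma 3(i) bounds this probability by $2^{2dz}(2g/N)^{10g}\le2^{2dz}N^{-2g}$. Summing over $F$ and the at most $N^g$ sets $U$ gives $(O(1)/N)^g=o(1)$. ∎

### A.7 Proof of Lemma 7

Adjacent corners differ in block or index, so the identification is a homomorphism. The block graph is simple and triangle-free. Hence a clique of $G_y$ lies in one block, or in two blocks joined by a single bundle.

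In one block, pairwise adjacency means that the indices are distinct and that values assigned to the same digit position agree. The block is a box, so one word realizes all these values, and the clique lifts.

In two blocks, every vertex of the clique has a neighbor across the bundle. Its value therefore lies in the relevant factor of the bundle's sub-box or of its image. Pull all values back through the digitwise injections. Pairwise adjacency makes them consistent, so one word of the sub-box realizes them all. The clique lifts to the link of that word.

A ridge uses at least $d-1$ distinct indices, so it displays every digit position. Its image therefore determines the word, and hence the ridge. So $G_y$ is a folding.

The vertex set does not depend on the tables. A bundle depends on at most one table entry, which only translates the values of the sum digits in its second block. Order each adjacency list by block, index and value. A list position then determines the block of the answer without reference to the tables. So a neighbor or pair query needs at most one entry.

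The number of faces of a given dimension inside a block, or across a bundle, is also independent of the tables. To sample a face, first choose its block or bundle, and then read at most one entry. ∎

### A.8 Proof of Lemma 8

Let $e=uv$. Query the $\Delta$ positions of $u$ and of $v$ in independent random orders, one of each per round. Stop when some vertex has appeared in both lists, breaking ties uniformly. By symmetry, this vertex is a uniform common neighbor.

After $j$ rounds, the number $J$ of common neighbors seen at $u$ is hypergeometric. None of them has been seen at $v$ with probability at most

$$\mathbb E(1-j/\Delta)^J\le(1-j^2/\Delta^2)^{w_e}.$$

The inequality holds because a convex function of a sum has no larger mean under sampling without replacement than with replacement [7, Theorem 4]. The expected number of rounds is at most $\sum_{j\ge0}\exp(-w_ej^2/\Delta^2)=O(\Delta/\sqrt{w_e})$. ∎

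### A.9 Proof of Lemma 9

If $W\le\epsilon m$, deleting all edges of positive weight leaves no triangle. The resulting graph satisfies Definition 1, a contradiction. So $W>\epsilon m$.

All volumes below are measured in $G$. Start with $U$ equal to the set of edges of positive weight, and $R=\emptyset$. Call a split $U=T\cup T'$ with $\mathrm{Vol}(T)\le\mathrm{Vol}(T')$ *sparse* if fewer than $\phi\,\mathrm{Vol}(T)$ triangles with all edges in $U$ meet both sides. While a sparse split exists and $\mathrm{Vol}(R)\le\epsilon m/3$, move $T$ from $U$ to $R$.

A triangle meeting both $R$ and the current $U$ was counted when its first edge was moved. So $\partial R\le\phi\,\mathrm{Vol}(R)$ throughout.

Suppose the process ends with $\mathrm{Vol}(R)\le\epsilon m/3$, and delete $R$. Volumes can only decrease, so the remaining graph satisfies (1) with $\psi_{in}=3\phi$. By Lemma 1 it is a $(3\phi/16)$-expander, contradicting the hypothesis.

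Hence the process ends with $\mathrm{Vol}(R)>\epsilon m/3$. Before the last move this volume was at most $W/3$, so it is now at most $2W/3$. Take $S$ to be whichever of $R$ and $U$ has smaller volume. ∎

### A.10 Proof of Lemma 10

Write $p=p_e$, and let $Z'\le Z$ count only the collisions in $T$. By Cauchy–Schwarz, its mean is

$$\mu=\sum_{x\in T}\frac{p(x)^2}{w_x}\ \ge\ \frac{p(T)^2}{V}\ \ge\ \frac1{16V}.$$

For $x\in T$ we have $p(x)/w_x\le\sqrt{\mu/\tau}$. Disjoint pairs of samples are independent, so

$$\mathrm{Var}\,Z'\ \le\ \binom r2^{-1}\sum_{x\in T}\frac{p(x)^2}{w_x^2}+\frac4r\sum_{x\in T}\frac{p(x)^3}{w_x^2}\ \le\ \mu^2\Big(\frac4{r^2\mu\tau}+\frac4{r\sqrt{\mu\tau}}\Big).$$

Since $r\sqrt{\mu\tau}\ge10^4$, Chebyshev's inequality gives $\Pr[Z'<0.9\mu]<0.1$. ∎
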